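# Sharp bounds for aligned singular values under random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=UDV^T$ be a real matrix of rank $r$, let $\widetilde U\widetilde D\widetilde V^T$ be the rank-$r$ truncated SVD of $A+E$, and let $O$ be the Procrustes rotation between $U$ and $\widetilde U$. Wang asked whether $\|O\widetilde DO^T-D\|$ obeys the bound known for two-sided alignment. For every $A$, we determine how large this error can be when $\|E\|\le B$, $\|U^TEV\|\le L\le B$, and $U^TEV$ is $\tau$-sub-Gaussian. The answer is $\frac2\pi L\log\mu$, up to an additive term of order $L+B^2/\max\{\sigma_r,B\}$. Here $\mu$ counts the dyadic scales, from $B$ upward, occupied by every $b$-th singular value, with $b=\lceil L^2/\tau^2\rceil$. The upper bound holds with probability $1-e^{-b\mu}$, and an explicit noise attains it surely.

For i.i.d. Gaussian noise the logarithm disappears, which answers Wang's question affirmatively. We also prove her proposed weighted $\ell_{2,\infty}$ bound, for independent sub-Gaussian rows and signal above the noise level. In contrast, independent Gaussian entries with unequal variances can make the aligned error exceed $c\|E\|\log r$.

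## 1. Introduction

Spectral methods usually work with singular vectors weighted by their singular values. Individual singular vectors need not be identifiable, so estimates are compared with the truth after a rotation. This paper studies the effect of that rotation on the weights.

Let $A=UDV^T$ be a real $N\times n$ matrix of rank $r$, where $D=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $\sigma_1\ge\dots\ge\sigma_r>0$. We observe $\widetilde A=A+E$. Let $\widetilde U,\widetilde D,\widetilde V$ collect its leading $r$ singular triples, with ties broken arbitrarily. Given an SVD $U^T\widetilde U=O_1\cos\Theta\,O_2^T$, the Procrustes rotation is $O=O_1O_2^T$. Define $R$ from $V^T\widetilde V$ in the same way. The one-sided and two-sided errors are
$$\Omega_1=\|O\widetilde DO^T-D\|,\qquad \Omega_2=\|O\widetilde DR^T-D\|.$$
The first connects two ways of measuring a weighted embedding:
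$$\widetilde U\widetilde DO^T-UD=(\widetilde U\widetilde D-UO\widetilde D)O^T+U(O\widetilde DO^T-D).\tag{1}$$

For standard Gaussian noise and sufficiently large $\sigma_r$, Wang [14, Corollary 2.14] proved that, with high probability,
$$\|\widetilde U\widetilde D-UO\widetilde D\|_{2,\infty}\lesssim r\sqrt{\log(N+n)}+\|U\|_{2,\infty}\|E\|^2/\sigma_r.\tag{2}$$
Her supplement compares (2) with results of Yan and Wainwright [16], including
$$\Omega_2\lesssim\sqrt{r+\log(N+n)}+\|E\|^2/\sigma_r.\tag{3}$$
On the basis of simulations, it raises two questions. Does $\Omega_1$ also satisfy (3)? Can the first term of (2) be lowered to $\sqrt{r+\log(N+n)}$?

The first question meets a classical obstacle. Write $|M|=(MM^T)^{1/2}$. Then $O\widetilde DO^T=|O\widetilde DR^T|$, and Kato [9] showed that $M\mapsto|M|$ has no dimension-free Lipschitz constant in the operator norm. The best general substitute is the following.

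**Theorem 1.1** (Aleksandrov–Peller [2]). *For operators $X\ne Y$,*
$$\big\||X|-|Y|\big\|\le C\|X-Y\|\log\Big(2+\log\frac{\|X\|+\|Y\|}{\|X-Y\|}\Big),$$
*and the order of this bound is optimal.*

Passing from $\Omega_2$ to $\Omega_1$ by this route loses an unbounded factor. We determine how much of that loss remains under random noise, for each signal matrix and with the sharp leading constant. Both questions of [14] have positive answers. The comparison between $\Omega_1$ and $\Omega_2$ fails in the general-noise setting of [14, Theorems 2.6 and 2.7], and it fails even for independent Gaussian entries.

**Organization.** Section 2 states the results. Section 3 reviews earlier work, and Section 4 discusses optimality and scope. Section 5 applies the results to the matrix absolute value. Section 6 collects the tools and outlines the argument. The proofs are in Appendices A–C.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ for the operator norm, the Frobenius norm and the largest row norm. The entrywise product is $\circ$. The constants $c,C,C_0,\dots$ and those implicit in $\asymp$ are positive and absolute. The symbol $\mathcal O(x)$ denotes a quantity of norm at most $Cx$. Throughout,
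$$d=N+n,\qquad Z=U^TEV.$$
A random matrix or vector $X$ is *$\tau$-sub-Gaussian* if $\mathbb Ee^{\langle X,\Lambda\rangle}\le e^{\tau^2\|\Lambda\|_F^2/2}$ for every deterministic $\Lambda$. This holds if the entries, or the rows, of $X$ are independent and $\tau$-sub-Gaussian. If $E$ is $\tau$-sub-Gaussian, then so is $Z$.

## 2. New results on aligned perturbation bounds

### 2.1. Operator norm bounds

We begin with the case that answers the first question.

**Theorem 2.1** (Sub-Gaussian noise: simplified version). *Let $A$ have rank $r$ and let $E$ be $\tau$-sub-Gaussian. For $t\ge1$, with probability at least $1-3e^{-t}$,*
$$\max\{\Omega_1,\Omega_2\}\le C\Big(\tau\sqrt{r+t}+\min\Big\{\tau\sqrt{d+t},\ \frac{\tau^2(d+t)}{\sigma_r}\Big\}\Big).$$
*If the entries of $E$ are i.i.d. $\mathcal N(0,1)$ and $\sigma_r\ge C_0\sqrt d$, then*
$$\mathbb E\,\Omega_1\asymp\mathbb E\,\Omega_2\asymp\sqrt r+d/\sigma_r.$$

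The upper bound places no condition on the gaps, the condition number or the signal strength.

For the general result, fix a noise level $B>0$ and put
$$s_i=\sqrt{\sigma_i^2+B^2},\qquad \ell_i=\lfloor\log_2(s_i/B)\rfloor,\qquad\beta=B^2/s_r.$$
Thus $\beta\asymp\min\{B,B^2/\sigma_r\}$. We call $\ell_i$ the *level* of $i$. For an integer $b\ge1$, let
$$\mu_b=\text{the number of distinct values among }\ell_1,\ \ell_{1+b},\ \ell_{1+2b},\dots,$$
where the indices run up to $r$. In particular,
$$1\le\mu_b\le\min\{\lceil r/b\rceil,\ 2+\log_2(\sigma_1/\sigma_r)\}.\tag{4}$$

**Theorem 2.2** (General noise). *Let $A$ have rank $r$, let $0<L\le B$ and $\tau>0$, and set $b=\lceil L^2/\tau^2\rceil$.*

*(a) Suppose $Z$ is $\tau$-sub-Gaussian, and that $\|Z\|\le L$ and $\|E\|\le B$ with probability at least $1-\varepsilon$. Then, with probability at least $1-\varepsilon-e^{-b\mu_b}$,*
$$\Omega_1\le\frac2\pi L\log\mu_b+C(L+\beta).$$

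*(b) There is a $\tau$-sub-Gaussian $E$ such that every realization satisfies $\|E\|=\|Z\|\le L$ and*
$$\Omega_1\ge\frac2\pi L\log\mu_b-C(L+\beta).$$

By comparison, $\Omega_2\le L+10\beta$ whenever the two norm bounds hold (Proposition 6.1). For $b=1$, the proof of (a) uses no randomness and gives the worst case at each matrix.

**Corollary 2.3** (Deterministic noise). *Let $0<L\le B$. Let $\Omega_1^*$ be the supremum of $\Omega_1$ over all $E$ with $\|Z\|\le L$ and $\|E\|\le B$. Then*
$$\Big|\Omega_1^*-\frac2\pi L\log\mu_1\Big|\le C(L+\beta).$$
*If $N>r$, then also $\Omega_1^*\asymp L\log(2\mu_1)+\beta$.*

### 2.2. Weighted $\ell_{2,\infty}$ bounds

The next theorem answers the second question. It allows unequal variances and dependence within rows.

**Theorem 2.4.** *(a) Suppose the rows of $E$ are independent and $\tau$-sub-Gaussian, $t\ge1$, and $\sigma_r\ge C_0\tau\sqrt{d+t}$. With probability at least $1-4e^{-t}$, both $\|\widetilde U\widetilde D-UO\widetilde D\|_{2,\infty}$ and $\|\widetilde U\widetilde DO^T-UD\|_{2,\infty}$ are at most*
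$$C\Big(\tau\sqrt{r+\log N+t}+\|U\|_{2,\infty}\frac{\tau^2(d+t)}{\sigma_r}\Big).$$

*(b) If the entries of $E$ are i.i.d. $\mathcal N(0,1)$ and $r\le N/2$, then*
$$\mathbb E\|\widetilde U\widetilde D-UO\widetilde D\|_{2,\infty}\ge c\sqrt{r+\log N}.$$
*If in addition $r=1$ and $\sigma_1\ge\sqrt d$, this expectation is at least $c\|U\|_{2,\infty}N/\sigma_1$.*

For every $A$ and $E$, Proposition 6.1 gives
$$\|\widetilde U\widetilde D-UO\widetilde D\|\le\sqrt2\|E\|,\qquad\Omega_2\le11\|E\|.\tag{5}$$
Neither $\Omega_1$ nor the left side of (1) admits such a bound, even for independent entries.

**Theorem 2.5** (Independent entries). *Let $q$ be a sufficiently large integer, $r=n=q^2$ and $N=r+1$. There are a rank-$r$ matrix $A$ with $\sigma_1/\sigma_r=2^{q-1}$, and a noise $E$ with independent centered Gaussian entries of variance $0$ or $1$, with the following property. With probability at least $1-e^{-cq}$, we have $\sigma_r\ge2^q\|E\|$ and*
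$$\min\big\{\Omega_1,\ \|\widetilde U\widetilde DO^T-UD\|_{2,\infty}\big\}\ge c\|E\|\log r.$$
*The row-wise lower bound holds in a row where $E$ is identically zero.*

## 3. Related work

**The matrix absolute value.** The failure of Lipschitz continuity [9] comes from the logarithmic norm of triangular truncation [10]. Davies [7] developed this connection and proved Lipschitz continuity in the Schatten classes with $1<p<\infty$. The growth rate $\frac2\pi\log q$ of the $q\times q$ sign multiplier is classical; see Mathias [12], and Bhatia [3] for the Fourier argument we use. The order $\log\log$ is due to [2]. These results concern worst-case perturbations.

**Singular subspace perturbation.** Procrustes alignment in the $\ell_{2,\infty}$ norm was studied systematically by Cape, Tang and Priebe [4]. The closest results to ours are (2), (3) and [16, Proposition 3]. As quoted in [14], the last gives the Gaussian case of our bound on $\|\widetilde U\widetilde DO^T-UD\|_{2,\infty}$. The leave-one-out step in Theorem 2.4(a) follows an established method [1, 17]. Recent work treats the bias of eigenspaces under heterogeneous noise [11] and deterministic higher-order expansions [8]. We know of no earlier bound on $\Omega_1$ that has the form of Theorem 2.1 or 2.2.

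**Other ingredients.** Partitioning an index set according to the mass of a test vector is an idea familiar from Christ and Kiselev [5]. The comparison of Haar and Gaussian matrices in Appendix B is a standard consequence of the polar decomposition, associated with Marcus and Pisier.

## 4. Discussion

### 4.1. Optimality

The two parts of Theorem 2.2 agree for every $A$, $L\le B$ and $\tau$, up to $C(L+\beta)$. The logarithm multiplies $L$ but not the second-order term $\beta$.

The integer $b$ measures how spread out the noise is. A $\tau$-sub-Gaussian matrix needs about $b$ dimensions to reach norm $L$, so only groups of about $b$ singular values contribute to the logarithm. For white noise $b$ is of order $r$, and there are boundedly many groups. For adversarial noise $b=1$, and every occupied scale counts. By (4), an unbounded loss requires both $\tau^2r/L^2$ and $\sigma_1/\sigma_r$ to be unbounded. It grows at most doubly logarithmically in the condition number, so it would be hard to detect by simulation.

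### 4.2. Contribution and scope

The main new steps are an expansion whose remainder contains no logarithm (Proposition 6.1) and a sharp bound for triangular truncation of a sub-Gaussian matrix (Proposition 6.4), together with the matching constructions.

Like the questions in [14], our results concern all $r$ signal directions together. We do not treat proper subspaces of the signal. For independent entries we obtain the order of the logarithm but not its constant. The two-sided Gaussian estimate in Theorem 2.1 is proved only for $\sigma_r\ge C_0\sqrt d$.

## 5. Application: the matrix absolute value

Taking $N=n=r$ gives a version of Theorem 1.1 at each individual matrix, with its leading constant.

**Corollary 5.1.** *Let $A$ be a real $n\times n$ matrix and $B>0$. Compute $\mu_1$ from all $n$ singular values, including zeros. Then*
$$\sup_{\|E\|\le B}\big\||A+E|-|A|\big\|=B\Big(\frac2\pi\log\mu_1+\mathcal O(1)\Big).$$
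*Consequently, for $E\neq0$,*
$$\big\||A+E|-|A|\big\|\le\|E\|\Big(\frac2\pi\log\log\Big(e+\frac{\|A\|}{\|E\|}\Big)+C\Big),$$
*and $2/\pi$ cannot be lowered uniformly in $n$. If $E$ is $\tau$-sub-Gaussian and $t\ge1$, the left side is at most $C\tau\sqrt{n+t}$ with probability at least $1-3e^{-t}$.*

*Proof.* For invertible $A$ we have $O=U^T\widetilde U$, so $\Omega_1=\||A+E|-|A|\|$. Apply Corollary 2.3 with $L=B$, and Theorem 2.1. For singular $A$, add $\eta$ to all singular values and let $\eta\downarrow0$. The levels do not change for small $\eta$, and $|\cdot|$ is uniformly continuous on bounded sets. Finally, $\mu_1\le C\log(e+\|A\|/B)$, while the singular values $2^nB,\dots,2B$ give $\mu_1=n$. ∎

## 6. Basic tools and proof overview

### 6.1. Basic tools

We use three standard facts. First, by a net argument [13], a $\tau$-sub-Gaussian $p\times q$ matrix $X$ satisfies
$$\mathbb P\big(\|X\|>C\tau\sqrt{p+q+t}\big)\le e^{-t}.\tag{6}$$

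Second, for positive definite $S_1,S_2$, the equation $S_1X+XS_2=Y$ has the unique solution
$$X=\int_0^\infty e^{-tS_1}Ye^{-tS_2}\,dt,\qquad\|X\|\le\frac{\|Y\|}{\lambda_{\min}(S_1)+\lambda_{\min}(S_2)}.\tag{7}$$

Third, let $\mathsf H$ be the $q\times q$ matrix with zero diagonal and $\mathsf H_{aa'}=1/(\pi(a-a'))$. Hilbert's inequality and direct summation give
$$\|\mathsf H\|\le1,\qquad\frac1q\sum_{a>a'}\mathsf H_{aa'}=\frac1\pi\sum_{k=2}^q\frac1k\ge\frac{\log q-1}\pi.\tag{8}$$

Let $S=\operatorname{diag}(s_1,\dots,s_r)$. For an $r\times r$ matrix $F$, define
$$\mathcal L(F)_{ij}=\frac{s_jF_{ij}+s_iF_{ji}}{s_i+s_j},\qquad \mathcal T(F)_{ij}=\operatorname{sgn}(\ell_j-\ell_i)\,\frac{F_{ij}-F_{ji}}2.$$
Both matrices are symmetric. A *class* is the set of all indices with a given level. Classes are intervals.

**Proposition 6.1** (Expansion). *If $\|E\|\le B$, then*
$$\|O\widetilde DO^T-D-\mathcal L(Z)\|\le C\beta,\qquad\|O\widetilde DR^T-D-Z\|\le10\beta,$$
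*and $\|\widetilde U\widetilde D-UO\widetilde D\|\le\sqrt2B$.*

**Lemma 6.2.** *For every $F$, $\|\mathcal L(F)-\mathcal T(F)\|\le11\|F\|$.*

**Lemma 6.3** (Classical). *If $K=(K_{aa'})$ is a $q\times q$ block matrix, then the matrix with blocks $\operatorname{sgn}(a-a')K_{aa'}$ has norm at most $(\frac2\pi\log q+2)\|K\|$.*

**Proposition 6.4** (Truncation of a random matrix). *Let $Z$ be $\tau$-sub-Gaussian and let $b\ge1$ be an integer. With probability at least $1-e^{-b\mu_b}$,*
$$\|\mathcal T(Z)\|\le\Big(\frac2\pi\log(5\mu_b)+2\Big)\|Z\|+24\tau\sqrt{b-1}.$$
*For $b=1$ the inequality holds for every matrix $Z$.*

### 6.2. Proof overview

When $\|E\|\le B$, Proposition 6.1 and Lemma 6.2 give
$$O\widetilde DO^T-D=\mathcal T(Z)+\mathcal O(\|Z\|+\beta).\tag{9}$$
The remainder has no logarithm because every second-order term is damped at large singular values.

To bound $x^T\mathcal T(Z)x$, we cut the indices into at most $5\mu_b$ intervals chosen according to $x$. Lemma 6.3 controls the interaction between intervals, and sub-Gaussian tails control the interaction within them. Nets enter only in the second part, so they do not affect the leading constant.

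For the lower bound, we conjugate a block Hilbert matrix by independent rotations. This makes it sub-Gaussian without changing the norm of its truncation.

## Appendix A. Proofs of the basic tools

### A.1. Proof of Proposition 6.1

*Step 1: two-sided alignment.* Put
$$\widehat U=\widetilde UO^T,\quad\widehat V=\widetilde VR^T,\quad M=O\widetilde DR^T,\quad\Delta_U=\widehat U-U,\quad\Delta_V=\widehat V-V.$$
Then $\widetilde A\widehat V=\widehat UM$ and $\widetilde A^T\widehat U=\widehat VM^T$. The matrix $H_U=U^T\widehat U$ is symmetric with $0\preceq H_U\preceq I$. Hence
$$\tfrac12\Delta_U^T\Delta_U=I-H_U\preceq I-H_U^2=U^T(I-\widehat U\widehat U^T)U=\widehat U^T(I-UU^T)\widehat U.$$
By Weyl's inequality, $\|(I-\widehat U\widehat U^T)\widetilde A\|\le B$, so $\|(I-\widehat U\widehat U^T)UD\|\le2B$. Also $(I-UU^T)\widehat UM=(I-UU^T)E\widehat V$. It follows that
$$\|\Delta_U\|\le\sqrt2,\qquad\|\Delta_UD\|\le2\sqrt2B,\qquad\|\Delta_US\|\le\sqrt{10}B,\qquad\|\Delta_UM\|\le\sqrt2B.\tag{10}$$
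The third bound uses $S^2=D^2+B^2I$. The first three also hold for $\Delta_V$. Since $\widetilde U\widetilde D-UO\widetilde D=\Delta_UMR$, the last assertion of the proposition follows.

Multiplying $\widetilde A\widehat V=\widehat UM$ by $U^T$ gives $H_UM=DV^T\widehat V+U^TE\widehat V$. Therefore
$$G:=M-D=Z+F_1+F_2,\tag{11}$$
where
$$F_1=\tfrac12\Delta_U^T\Delta_UM,\qquad F_2=\big(U^TE-\tfrac12D\Delta_V^T\big)\Delta_V.$$
By (10),
$$\|SF_1\|\le\sqrt5B^2,\qquad\|F_2S\|\le(1+\sqrt2)\sqrt{10}B^2.\tag{12}$$
Thus $\|F_1\|+\|F_2\|\le10\beta$, which is the second assertion. Since $\beta\le B$, we also have $\|G\|\le11B$.

*Step 2: the terms $F_1$ and $F_2$.* Let $\mathcal J(Y)$ be the solution $X$ of $SX+XS=Y$. By (7), $\|\mathcal J(Y)\|\le\|Y\|/(2s_r)$. For every $F$,
$$\mathcal L(F)=\mathcal J(FS+SF^T)=F+F^T-\mathcal J(SF+F^TS).$$
Use the first expression for $F_2$ and the second for $F_1$. By (12),
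$$\mathcal L(G)=\mathcal L(Z)+\mathcal O(\beta).\tag{13}$$

*Step 3: linearizing the square root.* Let $\widetilde S=(MM^T+B^2I)^{1/2}$ and $X=\widetilde S-S$. Weyl's inequality gives $\lambda_{\min}(\widetilde S)\ge\max\{s_r-B,B\}\ge s_r/2$. Hence $\|S-D\|\le\beta$ and $\|\widetilde S-|M|\|\le2\beta$, so
$$O\widetilde DO^T-D=X+\mathcal O(\beta).\tag{14}$$
Moreover,
$$SX+XS+X^2=MM^T-D^2=GS+SG^T+\mathcal O(B^2).$$
Applying $\mathcal J$ yields
$$X=\mathcal L(G)-\mathcal J(X^2)+\mathcal O(\beta).\tag{15}$$

*Step 4: the quadratic term.* The norm of $X$ may be much larger than $B$, so we bound $Xe^{-tS}$ instead. We have $\widetilde SX+XS=MG^T+GD$. The matrix $Q=\widetilde S^{-1}M$ is a contraction, and $X'=X-QG^T$ solves
$$\widetilde SX'+X'S=G'S,\qquad G'=GDS^{-1}-QG^T,\qquad\|G'\|\le2\|G\|.$$
For $v>0$ we have $\|Se^{-vS}\|\le v^{-1}e^{-vs_r/2}$. The integral in (7) therefore gives
$$\|Xe^{-tS}\|\le\|G\|\Big(e^{-ts_r}+2\int_t^\infty\|Se^{-vS}\|\,dv\Big)\le\|G\|\,\phi(ts_r),$$
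where
$$\phi(x)=e^{-x}+2\int_x^\infty w^{-1}e^{-w/2}\,dw.$$
This function grows logarithmically at $0$ and decays exponentially at infinity, so it is square integrable. Since $X$ is symmetric,
$$\|\mathcal J(X^2)\|\le\int_0^\infty\|Xe^{-tS}\|^2\,dt\le C\|G\|^2/s_r\le C\beta.$$
Together with (13)–(15), this proves the first assertion. ∎

### A.2. Proof of Lemma 6.2

Let $K=(F-F^T)/2$. Then $\mathcal L(F)-\mathcal T(F)=(F+F^T)/2+\Pi\circ K$, where
$$\Pi_{ij}=\frac{s_j-s_i}{s_i+s_j}-\operatorname{sgn}(\ell_j-\ell_i).$$
Split the indices into classes. Within a class the $s_i$ differ by a factor of at most $2$. By (7), each diagonal block of $\Pi\circ K$ has norm at most $2\|K\|$.

If $\ell_j-\ell_i=k\ge1$, then $\Pi_{ij}=-2s_i/(s_i+s_j)$. By (7), the corresponding block has norm at most $2^{2-k}\|K\|$. Blocks with the same $k$ lie in distinct block rows and columns, so their sum obeys the same bound. Negative $k$ are symmetric. Hence $\|\Pi\circ K\|\le(2+2\sum_{k\ge1}2^{2-k})\|K\|=10\|K\|$. ∎

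### A.3. Proof of Lemma 6.3

The odd function
$$g(t)=2\sum_{k=1}^{q-1}\sin kt+\sin qt=(1-\cos qt)\cot(t/2)$$
is nonnegative on $(0,\pi)$. Let $\Phi_t$ be the unitary matrix acting as $e^{\mathrm iat}$ on block $a$. The matrix in the lemma equals $\frac1{2\pi\mathrm i}\int_{-\pi}^\pi g(t)\Phi_tK\Phi_t^*\,dt$. Its norm is at most $\|K\|$ times
$$\frac1\pi\int_0^\pi g(t)\,dt\le\frac4\pi\sum_{k\le q,\ k\text{ odd}}\frac1k\le\frac2\pi\log q+2.\qquad∎$$

### A.4. Proof of Proposition 6.4

Write $\mu=\mu_b$ and $Y=\mathcal T(Z)$. The linear map $\mathcal T$ contracts the Frobenius norm, so $Y$ is $\tau$-sub-Gaussian.

Call a class *marked* if it contains one of $1,1+b,1+2b,\dots$. There are $\mu$ marked classes, and the first class is marked. The indices of the unmarked classes form at most $\mu$ runs, each of length at most $b-1$. Their number $h$ therefore satisfies $h\le\mu(b-1)$. Define
$$\Xi=\max_{\mathcal F}\sum_{J\in\mathcal F}\|Y_{JJ}\|,$$
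where $\mathcal F$ ranges over families of at most $3\mu$ disjoint intervals of these $h$ indices.

*Step 1: a deterministic bound.* Fix a unit vector $x$, and call $\|x_J\|^2$ the mass of $J$. Make a separate interval of each marked class and of each class with mass above $1/\mu$. This gives at most $2\mu$ intervals.

The remaining classes form at most $2\mu$ runs. Traverse each run class by class, closing an interval as soon as its mass reaches $1/\mu$. At most $\mu$ intervals are closed in this way, and each run leaves at most one more. We obtain a family $\mathcal F$ of at most $3\mu$ intervals of unmarked classes, each of mass at most $2/\mu$.

The whole partition has at most $5\mu$ intervals, each a union of classes. Number them from left to right. For $a\ne a'$, the $(a,a')$ block of $Y$ is $\operatorname{sgn}(a-a')$ times that of $(Z-Z^T)/2$. The diagonal block of $Y$ on a single class is zero. Lemma 6.3 now bounds $|x^TYx|$, and taking the supremum over $x$ gives
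$$\|Y\|\le\Big(\frac2\pi\log(5\mu)+2\Big)\|Z\|+\frac2\mu\,\Xi.\tag{16}$$
If $b=1$, then $h=0$ and $\Xi=0$, which finishes that case.

*Step 2: bounding $\Xi$ for $b\ge2$.* For each interval $J$, fix a $1/4$-net $\mathcal N_J$ of the unit sphere of $\mathbb R^J$ with at most $9^{|J|}$ points. Then $\|Y_{JJ}\|\le2\max_{y\in\mathcal N_J}|y^TY_{JJ}y|$. Thus $\Xi$ is at most twice the maximum of $\langle Y,\Lambda\rangle$ over the matrices
$$\Lambda=\sum_{J\in\mathcal F}\pm y_Jy_J^T,\qquad y_J\in\mathcal N_J.$$
Each has $\|\Lambda\|_F^2\le3\mu$.

There are at most $3^h$ families, because each index is uncovered, starts an interval, or continues one. Each family gives at most $18^h$ matrices. Since $54<e^4$, a union bound shows that
$$\Xi\le2\tau\sqrt{6\mu(4h+b\mu)}$$
with probability at least $1-e^{-b\mu}$. As $4h+b\mu\le6\mu(b-1)$, we get $2\Xi/\mu\le24\tau\sqrt{b-1}$. Insert this in (16). ∎

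## Appendix B. Proofs of the operator norm bounds

### B.1. Proof of Theorem 2.2

Part (a) follows from (9) and Proposition 6.4, because $\tau\sqrt{b-1}\le L$.

For (b), write $\mu=\mu_b$ and $q=\lfloor\mu/2\rfloor$. If $q\le1$, take $E=0$. Otherwise choose indices $i_1<\dots<i_\mu$ among $1,1+b,\dots$ with strictly decreasing levels. For $a\le q$, let
$$J_a=\{i_{2a-1},\dots,i_{2a-1}+b-1\}.$$
This interval ends before $i_{2a}$. Hence every level in $J_a$ exceeds every level in $J_{a+1}$.

Let $W_1,\dots,W_q$ be independent Haar orthogonal $b\times b$ matrices. Define
$$Z_{J_aJ_{a'}}=L\,\mathsf H_{aa'}\,W_a^TW_{a'},$$
set all other entries of $Z$ to zero, and put $E=UZV^T$.

*Norms.* On the union of the $J_a$, the matrix $Z$ is orthogonally conjugate to $L\,\mathsf H\otimes I_b$. So $Z$ is skew-symmetric and $\|E\|=\|Z\|\le L$. The same conjugation takes $\mathcal T(Z)$ to $L\,(|\mathsf H_{aa'}|)\otimes I_b$. Testing on a constant vector and using (8), we find
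$$\|\mathcal T(Z)\|\ge\frac2\pi L(\log q-1).$$
By (9), this gives the required lower bound.

*Sub-Gaussianity of a Haar matrix.* Let $\Gamma=W(\Gamma^T\Gamma)^{1/2}$ be the polar decomposition of a standard Gaussian $b\times b$ matrix. The two factors are independent, $W$ is Haar, and $\mathbb E(\Gamma^T\Gamma)^{1/2}=\gamma I$ for some $\gamma>0$. Hölder's inequality gives
$$b^2=\mathbb E\operatorname{tr}\Gamma^T\Gamma\le(b\gamma)^{2/3}\big(\mathbb E\operatorname{tr}(\Gamma^T\Gamma)^2\big)^{1/3}.$$
The last expectation equals $b^2(2b+1)\le3b^3$, so $\gamma^2\ge b/3$. Since $\mathbb E[\Gamma\mid W]=\gamma W$, Jensen's inequality shows that $W$ is $\sqrt{3/b}$-sub-Gaussian.

*Sub-Gaussianity of $E$.* Fix $\Lambda$ and write $\Lambda_{aa'}$ for its $(J_a,J_{a'})$ block. Then $\langle Z,\Lambda\rangle=\sum_{k=1}^{q-1}X_k$, where
$$X_k=\frac L{\pi k}\sum_{a=1}^{q-k}\big\langle W_{a+k}^TW_a,\ \Lambda_{a+k,a}-\Lambda_{a,a+k}^T\big\rangle.$$
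Conditionally on $W_1,\dots,W_{a+k-1}$, the product $W_{a+k}^TW_a$ is Haar. For fixed $k$, these products are therefore independent. It follows that $X_k$ is sub-Gaussian with parameter
$$v_k=\frac L{\pi k}\sqrt{\frac6b}\;m_k,\qquad m_k^2=\sum_a\big(\|\Lambda_{a+k,a}\|_F^2+\|\Lambda_{a,a+k}\|_F^2\big).$$
By Hölder's inequality, sub-Gaussian parameters are subadditive without any independence assumption. Cauchy–Schwarz and $\sum_kk^{-2}=\pi^2/6$ give
$$\sum_kv_k\le\frac L{\sqrt b}\|\Lambda\|_F\le\tau\|\Lambda\|_F.$$
Thus $Z$, and hence $E$, is $\tau$-sub-Gaussian. ∎

### B.2. Proof of Corollary 2.3

The upper bound follows from (9) and the case $b=1$ of Proposition 6.4. For the lower bound, use any realization of the construction above with $\tau=L$.

For the last assertion it remains to show $\Omega_1^*\ge\max\{L,\beta/2\}$. The choice $E=LUV^T$ gives $\Omega_1=L$. If $N>r$, take $E=Bwv_r^T$, where $v_r=Ve_r$ and $w$ is a unit vector with $U^Tw=0$. Then $Z=0$ and $O\widetilde DO^T=\operatorname{diag}(\sigma_1,\dots,\sigma_{r-1},s_r)$. Hence $\Omega_1=s_r-\sigma_r\ge\beta/2$. ∎

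### B.3. Proof of Theorem 2.1

*Upper bound.* Take $L=C_1\tau\sqrt{r+t}$ and $B=C_1\tau\sqrt{d+t}$ with $C_1\ge1$ large. By (6), both norm bounds hold with probability at least $1-2e^{-t}$. Here $b\ge r+t$, so $\mu_b=1$. Theorem 2.2(a) bounds $\Omega_1$, and Proposition 6.1 bounds $\Omega_2$. Integrating in $t$ bounds their expectations.

*First lower bound.* Let $E$ be standard Gaussian, and let $\Omega$ be either error. The first column of $\mathcal L(Z)$ has independent centered Gaussian entries of variance at least $1/2$, as does that of $Z$. Each column has norm at least $c\sqrt r$ with probability at least $3/4$. Also $\|E\|\le C\sqrt d$ with probability at least $3/4$. Proposition 6.1 with $B=C\sqrt d$ gives
$$\mathbb E\,\Omega\ge c_2\sqrt r-C_2\,d/\sigma_r.\tag{17}$$

*Second lower bound.* Use the notation of A.1, now with $B=\|E\|$. Since
$$\sigma_r+\Omega_1\ge\||M|e_r\|=\|M^Te_r\|\ge M_{rr},$$
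we have $\Omega\ge G_{rr}$ for both errors. Put $f=(I-UU^T)EVe_r$ and $g=(I-VV^T)E^TUe_r$. We claim that
$$G_{rr}=Z_{rr}+\frac{\|f\|^2+\|g\|^2}{2\sigma_r}+\mathcal O(B^3/\sigma_r^2).\tag{18}$$
If $B>\sigma_r$, every term is $\mathcal O(B^3/\sigma_r^2)$. So assume $B\le\sigma_r$.

By (10), $\Delta_U$ and $\Delta_V$ are $\mathcal O(B/\sigma_r)$. Also $U^T\Delta_U=-\frac12\Delta_U^T\Delta_U$. Applying $(I-UU^T)\Delta_UM=(I-UU^T)E\widehat V$ to $e_r$, and arguing symmetrically for $V$, we obtain
$$\sigma_r\Delta_Ue_r=f+\mathcal O(B^2/\sigma_r),\qquad\sigma_r\Delta_Ve_r=g+\mathcal O(B^2/\sigma_r).$$
Up to $\mathcal O(B^3/\sigma_r^2)$, this gives $(F_1)_{rr}=\|f\|^2/(2\sigma_r)$ and $(F_2)_{rr}=\|g\|^2/\sigma_r-\|g\|^2/(2\sigma_r)$. Now (11) proves (18).

Take expectations in (18), using $\mathbb E\|E\|^3\le Cd^{3/2}$. For $\sigma_r\ge C_0\sqrt d$ with $C_0$ large,
$$\mathbb E\,\Omega\ge\frac{d-2r}{2\sigma_r}-\frac{Cd^{3/2}}{\sigma_r^2}\ge\frac d{4\sigma_r}-\frac{\sqrt r}{C_0}.$$
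Add $8C_2$ times this inequality to (17). If $C_0\ge16C_2/c_2$, the result is $\mathbb E\,\Omega\ge c(\sqrt r+d/\sigma_r)$. ∎

## Appendix C. Proofs of the row-wise bounds

### C.1. Proof of Theorem 2.4

**(a)** Take $L$ and $B$ as in the upper bound of B.3, and work on the event used there. We may assume $\sigma_r\ge4B$.

Let $E_i$ be the $i$-th row of $E$, and let $E^{(i)}$ be $E$ with that row set to zero. Let $U^{(i)},D^{(i)},V^{(i)}$ be the leading $r$ singular triples of $A+E^{(i)}$. These are independent of $E_i$. By (6), with probability at least $1-e^{-t}$,
$$\max_i\|E_iV^{(i)}\|\le C\tau\sqrt{r+\log N+t}.$$
Since the $i$-th row of $E^{(i)}$ vanishes,
$$e_i^TU^{(i)}=e_i^TAV^{(i)}(D^{(i)})^{-1}=e_i^TUU^T\big(U^{(i)}-E^{(i)}V^{(i)}(D^{(i)})^{-1}\big).$$
Hence $\|e_i^TU^{(i)}\|\le2\|e_i^TU\|$.

We use Wedin's theorem [15] in the following form. Suppose $U_0,V_0$ are the leading $r$ singular vectors of $A_0$, and $\delta=\sigma_r(A_0)-\sigma_{r+1}(A_0+T)>0$. Then the sine of the largest angle between the leading right singular subspaces of $A_0$ and $A_0+T$ is at most $\max\{\|TV_0\|,\|T^TU_0\|\}/\delta$.

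Apply this with $A_0=A+E^{(i)}$ and $T=e_iE_i$, so that $\delta\ge\sigma_r/2$. We get
$$\|E_i\widetilde V\|\le\|E_iV^{(i)}\|+\frac{2B}{\sigma_r}\big(\|E_iV^{(i)}\|+2B\|e_i^TU\|\big).$$
Finally, $\widehat UM=UDV^T\widehat V+E\widehat V$ together with (10)–(12) gives
$$\Delta_UM=E\widehat V-U\big(Z+\mathcal O(\beta)\big).$$
This bounds every row of $\widetilde U\widetilde D-UO\widetilde D=\Delta_UMR$ as claimed. The other bound follows from (1) and Theorem 2.1.

**(b)** Let $P=I-UU^T$ and write $\widetilde U\widetilde D-UO\widetilde D=X+X'$, where
$$X=P\widetilde U\widetilde D,\qquad X'=U(U^T\widetilde U-O)\widetilde D.$$
If $Q$ is orthogonal and $QU=U$, then $Q\widetilde A$ has the law of $\widetilde A$. Thus $(QX,X')$ has the law of $(X,X')$, provided we choose $\widetilde V$ as a function of $\widetilde A^T\widetilde A$. Taking $Q=I-2P$ and using the triangle inequality gives
$$\mathbb E\|X+X'\|_{2,\infty}\ge\max\{\mathbb E\|X\|_{2,\infty},\ \mathbb E\|X'\|_{2,\infty}\}.$$

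Let $V'$ be an orthonormal basis of the row space of $U^T\widetilde A$, chosen as a function of that matrix. It is independent of $PE$. By the maximizing property of $\widetilde V$,
$$\|U^T\widetilde A\|_F^2+\|X\|_F^2\ge\|\widetilde A\widetilde V\|_F^2\ge\|\widetilde AV'\|_F^2=\|U^T\widetilde A\|_F^2+\|PEV'\|_F^2.$$
The last term is $\chi^2$ with $(N-r)r$ degrees of freedom. Hence $\mathbb E\|X\|_F\ge c\sqrt{Nr}$. Consequently $\mathbb E\|X\|_{2,\infty}\ge c\sqrt r$ and $\mathbb E\|X\|\ge c\sqrt N$.

Averaging over Haar rotations $Q$ of the range of $P$ gives
$$\mathbb E\|X\|_{2,\infty}\ge N^{-1/2}\,\mathbb E\|X\|\;\mathbb E\|P\zeta\|_\infty,\qquad\zeta\sim\mathcal N(0,I_N).$$
Since $\operatorname{tr}P\ge N/2$, at least $N/3$ indices have $P_{ii}\ge1/4$. Each row of $P$ has at most $64$ entries of absolute value at least $1/8$. We can therefore select $cN$ indices with $\|P(e_i-e_j)\|\ge1/2$ pairwise. Sudakov's inequality [13] gives $\mathbb E\|P\zeta\|_\infty\ge c\sqrt{\log N}$ for large $N$. Bounded $N$ is covered by the term $\sqrt r$.

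If $r=1$, then $1-|U^T\widetilde U|\ge\|P\widetilde U\|^2/2$, so $\|X'\|_{2,\infty}\ge\|U\|_{2,\infty}\|X\|^2/(2\widetilde\sigma_1)$. For $\sigma_1\ge\sqrt d$, Cauchy–Schwarz gives
$$\mathbb E\big[\|X\|^2/\widetilde\sigma_1\big]\ge(\mathbb E\|X\|)^2/\mathbb E\widetilde\sigma_1\ge cN/\sigma_1.\qquad∎$$

### C.2. Proof of Theorem 2.5

*Construction.* Let $\xi=q^{-1/2}(1,\dots,1)^T\in\mathbb R^q$. A linear functional on the operator norm unit ball attains its maximum at an orthogonal matrix. By (8), there is thus an orthogonal $q\times q$ matrix $\Psi$ whose strictly lower triangular part $T$ satisfies
$$\|T^T\xi\|\ge\xi^TT\xi\ge(\log q-1)/\pi.$$
Let $x=\xi\otimes e_1\in\mathbb R^{r}$. Let $\Gamma=\Gamma_1\oplus\dots\oplus\Gamma_q$, where the $\Gamma_a$ are independent standard Gaussian $q\times q$ matrices. Set
$$U=\begin{pmatrix}(\Psi^T\otimes I_q)(I-\frac12xx^T)\\[2pt] \frac{\sqrt3}2x^T\end{pmatrix},\qquad V=I_r,\qquad E=\begin{pmatrix}\Gamma\\0\end{pmatrix}.$$
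The columns of $U$ are orthonormal, since $(I-\frac12xx^T)^2=I-\frac34xx^T$.

Put $B=3\sqrt q$, and let $D$ equal $2^{2q-a}B$ on the $a$-th block of $q$ indices. These blocks are exactly the classes. Let $\Gamma'$ be the $q\times q$ matrix with columns $\Gamma_ae_1$. By standard Gaussian norm bounds [6], with probability at least $1-e^{-cq}$,
$$\|E\|\le B,\qquad\|\Gamma'\|\le B,\qquad\min_a\|\Gamma_a^Te_1\|\ge\sqrt q/2.$$
We work on this event. In particular, $\sigma_r\ge2^q\|E\|$.

*The error in direction $x$.* Write $F^\flat$ for the strictly lower block triangular part of $F$. The matrix $F^\flat+(F^\flat)^T-\mathcal T(F)$ is the block off-diagonal part of $(F+F^T)/2$, so its norm is at most $2\|F\|$.

Here $Z=(I-\frac12xx^T)Z_0$ with $Z_0=(\Psi\otimes I_q)\Gamma$. Thus $\|Z^\flat-Z_0^\flat\|\le\|Z-Z_0\|_F\le B/2$, and $Z_0^\flat=(T\otimes I_q)\Gamma$. By (9),
$$O\widetilde DO^T-D=(T\otimes I_q)\Gamma+\Gamma^T(T^T\otimes I_q)+\mathcal O(B).$$
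Apply the two main terms to $x$. Since $\|T\|_F\le\sqrt q$,
$$\|(T\otimes I_q)\Gamma x\|=q^{-1/2}\|\Gamma'T^T\|_F\le B.$$
On the other hand,
$$\|\Gamma^T(T^T\otimes I_q)x\|^2=\sum_a(T^T\xi)_a^2\,\|\Gamma_a^Te_1\|^2\ge\frac q4\|T^T\xi\|^2.$$
For large $q$ it follows that
$$\Omega_1\ge\|(O\widetilde DO^T-D)x\|\ge cB\log q.$$

The last row of $U$ is $\frac{\sqrt3}2x^T$. By (1) and (5), the last row of $\widetilde U\widetilde DO^T-UD$ has norm at least $\frac{\sqrt3}2cB\log q-\sqrt2B$. That row of $E$ is zero. Since $B\ge\|E\|$ and $r=q^2$, the theorem follows. ∎
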